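# Sobolev Training of PINNs for Burgers' Equation in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Son, Jang, Han and Hwang proved that three Sobolev losses for physics informed neural networks control the $L^2$, $H^1$ and $H^2$ errors for the one-dimensional heat and Burgers equations. We determine how far this theorem extends. For Burgers' equation on a smooth bounded domain in $\mathbb R^d$, the $L^2$ statement holds for all $d$, the $H^1$ statement exactly for $d\le4$, and the $H^2$ statement exactly for $d\le6$. We then remove these restrictions. If the $(2k+2)$-th moments of the interior and initial residuals and the $(2k+3)$-th moment of the boundary residual are added to a Sobolev loss of order $k$, the sum bounds the squared $H^k$ error in every dimension. The estimate is linear and needs no smallness, no convexity and no bound on the network. The exponent $2k+2$ cannot be lowered when $d>2k+2$, and no moments are needed when $d\le 2k+2$.

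## 1. Introduction

A physics informed neural network (PINN) approximates the solution of a PDE by minimizing the residuals of the equation and of the data [2]. The method needs no mesh, which makes it attractive in high dimensions. Since the solution is unknown during training, one needs a theorem saying that a small loss forces a small error.

Son, Jang, Han and Hwang [1] measured the residuals in Sobolev norms. Their Theorem 4.1 gives convergence in $L^\infty(0,T;H^k)$, $k=0,1,2$, for the heat and Burgers equations on an interval. Its proof imposes the boundary condition exactly. They leave higher dimensions untreated and mention the convexity of the boundary as a difficulty.

For Burgers' equation the obstruction turns out to be scaling. The critical spaces are $L^d$ and $H^{d/2-1}$, so a perturbative argument needs an exponent or a number of derivatives that grows with $d$. We show that this growth can be avoided. There are three contributions.

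1. For each $k\ge1$ we give a loss, with orders and exponents independent of $d$, that bounds the squared $H^k$ error in every dimension. The boundary condition is only penalized.
2. We find exactly when the additional moments in this loss are needed, and their least admissible order. This gives the full range of validity of each statement in [1, Theorem 4.1].
3. We show that for $d\ge5$ the usual $L^2$ residual does not control the $H^1$ error, even if both the initial and the boundary conditions hold exactly.

## 2. Related works

Sobolev training was introduced for supervised learning in [3]. Derivatives of PDE residuals are used in [1, 4].

For nonlinear equations, Mishra and Molinaro [5] bound the $L^2$ error for one-dimensional viscous conservation laws, and [6] treats the Navier–Stokes equations. Their constants depend on norms of the network. Akram, Gautam, Verma and Mohan [7] obtain Lebesgue and Sobolev error estimates for Burgers' equation in dimensions two and three. Together with [1], this is the closest earlier work. These dimensions lie below all the thresholds found here.

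For linear equations, network-independent estimates are proved in [8], and losses adapted to the data spaces are studied in [9, 10]. It is shown in [8] that an $L^2$ boundary penalty limits the Sobolev order of the error estimate. Wang, Li, He and Wang [11] proposed $L^p$ losses for Hamilton–Jacobi–Bellman equations, where $p$ must grow with the dimension. To our knowledge, neither the thresholds below nor an $H^k$ estimate for Burgers' equation with dimension-independent exponents has appeared before.

Our main tool, Lemma 6.1, follows the maximal function approach to interpolation of Kałamajska [12] and Maz'ya and Shaposhnikova [13]. Marbach [14] proved one-dimensional interpolation inequalities whose low-order term is a product of derivatives, and applied them to a nonlinear dissipation. Lemma 6.1 is a multidimensional inequality of a related kind, with products on both sides. The counterexample in Section 6.5 adapts the small-dispersion method of Christ, Colliander and Tao [15]; see [16] for norm inflation in fluids.

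## 3. Loss Functions

Let $\Omega\subset\mathbb R^d$ be a bounded domain with $C^\infty$ boundary. Put $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. We fix a solution $u\in C^\infty(\overline Q)$ of
$$Pu:=u_t+u\,\partial_1u-\Delta u=0\ \text{ in }Q,\qquad u(0)=u_0,\qquad u|_\Sigma=u_b. \tag{3.1}$$
The equation $u_t+u\,a\cdot\nabla u=\nu\Delta u$, with $a\ne0$ and $\nu>0$, reduces to (3.1) by a rotation and a rescaling of $t$ and $u$.

For a trial function $v\in C^\infty(\overline Q)$, write
$$w=v-u,\qquad f=Pv,\qquad g=v(0)-u_0,\qquad h=v|_\Sigma-u_b .$$
The residuals $f,g,h$ can be computed without knowing $u$. For an integer $k\ge1$ and a real $p\ge2$, define
$$\mathcal L^{(k)}(v)=\|f\|_{H^{k-1}(Q)}^2+\|g\|_{H^k(\Omega)}^2+\|h\|_{H^{k+1}(\Sigma)}^2,$$
$$\mathcal J_p(v)=\int_Q|f|^p+\int_\Omega|g|^p+\int_\Sigma|h|^{p+1}.$$
Only derivatives of integer order occur, and $\mathcal J_p$ requires no further differentiation. We measure the error by
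$$\mathcal E_k(v)=\sup_{0\le t\le T}\|w(t)\|_{H^k(\Omega)}^2+\|w\|_{X^{k+1}}^2,\qquad \|\phi\|_{X^s}^2=\sum_{2j+|\alpha|\le s}\|\partial_t^j\partial_x^\alpha\phi\|_{L^2(Q)}^2 .$$

When $h=0$, the three losses of [1], in the form used in the proofs there, are
$$\mathcal S_0=\|f\|_{L^2(Q)}^2+\|g\|_{L^2}^2,\qquad \mathcal S_1=\|f\|_{L^2(Q)}^2+\|g\|_{H^1}^2,$$
$$\mathcal S_2=\|f\|_{L^2(Q)}^2+\|f_t\|_{L^2(Q)}^2+\|g\|_{H^2}^2 .$$

**Remark 3.1.** Our upper bounds hold for all smooth $v$. In the counterexamples, a *network* is a tanh network $\mathcal N$ of arbitrary width. Exact boundary values are imposed by the ansatz $\bar u+B\mathcal N$, and exact initial and boundary values by $\bar u+tB\mathcal N$. Here $\bar u$ is a smooth function taking the data, and $B(x)$ is smooth, positive in $\Omega$, and vanishes on $\partial\Omega$ with nonzero gradient.

Tanh networks are dense in every $C^m(\overline Q)$ [17, Theorem 4.1]. Applying this to $(v-\bar u)/B$ or $(v-\bar u)/(tB)$ shows that each ansatz approximates, in every $C^m$, any smooth $v$ satisfying its constraints. It therefore suffices to construct smooth counterexamples.

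## 4. Theoretical Results

In this section, constants depend only on $\Omega$, $T$, $k$ and $\|u\|_{C^{\max(k,1)}(\overline Q)}$. The proofs are in Section 6.

### 4.1. An estimate in every dimension

**Theorem 4.1.** For all $d\ge1$, $k\ge1$ and $v\in C^\infty(\overline Q)$,
$$\mathcal E_k(v)\le C\big(\mathcal L^{(k)}(v)+\mathcal J_{2k+2}(v)\big). \tag{4.1}$$

### 4.2. The sharp thresholds

**Theorem 4.2.** Let $k\ge1$ and $p\ge2$. The implication
$$\mathcal L^{(k)}+\mathcal J_p\to0\quad\Longrightarrow\quad\sup_t\|w(t)\|_{H^k}\to0$$
holds for all sequences of networks if and only if $p\ge2k+2$ or $d\le2k+2$. More precisely:

1. If $d\le2k+2$, then $\mathcal E_k\le C\mathcal L^{(k)}$ whenever $\mathcal L^{(k)}\le1$.
2. If $d>2k+2$ and $p<2k+2$, there are networks with $\mathcal L^{(k)}+\mathcal J_p\to0$ and $\sup_t\|w(t)\|_{H^k}\to\infty$. Their residuals $f$ and $h$ tend to zero in every $C^m$, and one may impose $h=0$ exactly.

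For the original losses we obtain the following.

**Theorem 4.3.** Impose $h=0$ and let $k\in\{0,1,2\}$. Then $\mathcal S_k\to0$ implies $\sup_t\|w(t)\|_{H^k}\to0$ in exactly the following dimensions.

| Loss | Error norm | Dimensions |
|---|---|---|
| $\mathcal S_0$ | $L^\infty(0,T;L^2)$ | all $d$ |
| $\mathcal S_1$ | $L^\infty(0,T;H^1)$ | $d\le4$ |
| $\mathcal S_2$ | $L^\infty(0,T;H^2)$ | $d\le6$ |

In these dimensions, $\sup_t\|w(t)\|_{H^k}^2\le C\mathcal S_k$ when $\mathcal S_k$ is sufficiently small.

Building the initial condition into the network does not remove the $H^1$ threshold.

**Theorem 4.4.** If $d\ge5$, there are networks with $g=0$ and $h=0$ such that $\|f\|_{L^2(Q)}\to0$ and $\|w(T)\|_{H^1}\to\infty$.

**Remark 4.5.** The boundary exponent $2k+3$ in (4.1) cannot be lowered either. Take $\Omega=(-1,1)$, $u=0$ and the steady solution $v=-A\tanh(Ax/2)$. As $A\to\infty$, we have $\mathcal E_k\ge cA^{2k+3}$, while $\mathcal L^{(k)}+\int|g|^{2k+2}=O(A^{2k+2})$, $f=0$ and $|h|\le A$.

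**Remark 4.6.** Suppose a class of networks contains an element within distance $\rho\le1$ of $u$ in $C^{k+1}(\overline Q)$. The loss in (4.1) is $O(\rho^2)$ at that element. Hence every network with no larger loss has $H^k$ error $O(\rho)$, whatever the size of its weights.

**Remark 4.7.** For the heat equation, $\mathcal E_k\le C\mathcal L^{(k)}$ for all $d$ and $k$. This is classical linear theory (Lemma 6.2 with $N=0$).

## 5. Discussion and Conclusion

The Sobolev loss of order $k$ controls the $H^k$ error for Burgers' equation only up to dimension $2k+2$. In dimension $100$ this requires $k\ge49$. By contrast, fourth moments in the interior and at the initial time, with a fifth moment on the boundary, give $H^1$ control in every dimension.

The reason is that $\int w^{2k+2}$ satisfies an energy identity in which the self-interaction of $w$ contributes only a boundary term. The dissipation in this identity controls every top-order nonlinear term in the $H^k$ estimate.

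The results concern continuous losses and smooth exact solutions, whereas [1] allows strong solutions in one dimension. The exponents are independent of $d$, but the constants may depend on $d$ and on the viscosity. We do not claim that the exponent of $f$, taken alone, is optimal. Sampling, optimization and the Fokker–Planck theorem of [1] are not addressed, and we report no experiments.

## 6. Proofs for the Theorems in Section 4

### 6.1. Preliminaries

Set
$$q=2k+2,\qquad\delta=\mathcal L^{(k)}(v),\qquad E=\|w\|_{X^{k+1}}^2,$$
and, for even $r\ge2$,
$$M_r=\sup_t\int_\Omega w^r+\int_Qw^{r-2}|\nabla w|^2 .$$
These quantities are finite because $w$ is smooth. We write $\lesssim$ for an inequality with a constant independent of $v$. The error satisfies
$$w_t-\Delta w=f-\partial_1N,\qquad N=uw+\tfrac12w^2. \tag{6.1}$$

Besides the Sobolev and trace inequalities and elliptic regularity, we use three standard facts. First, for integers $s\ge2$ [18, §5.9.2],
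$$\sup_t\|\phi(t)\|_{H^{s-1}}\lesssim\|\phi\|_{X^s}. \tag{6.2}$$
In particular $\mathcal E_k\lesssim E$. Second, for every $\varepsilon>0$,
$$\|w\|_{L^2(0,T;H^k)}^2\le\varepsilon E+C_\varepsilon M_2. \tag{6.3}$$
Third, let $D=\Omega$ or $D=Q$, with derivatives taken in all variables of $D$. For $0\le i<m$ and $\sigma\in\{1,2,3\}$,
$$\int_D|\nabla^i\phi|^{\frac{2(m+\sigma)}{i+\sigma}}\le\varepsilon\|\phi\|_{H^m(D)}^2+C_\varepsilon\int_D|\phi|^{\frac{2(m+\sigma)}\sigma}. \tag{6.4}$$
This is the Gagliardo–Nirenberg inequality [19] with parameter $i/m$, followed by Young's inequality. For $i=m$ it holds trivially with a fixed constant in place of $\varepsilon$.

### 6.2. An interpolation inequality

**Lemma 6.1.** Let $w\in C^\infty(\overline\Omega)$ and $k\ge1$. Let $\Pi$ be either

- a product $\partial^{\alpha_1}w\cdots\partial^{\alpha_n}w$ with $|\alpha_l|\le k$, $\sum_l(|\alpha_l|+1)=k+2$, and not all $\alpha_l$ zero, or
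- a power $|\nabla^jw|^{(k+2)/(j+1)}$ with $1\le j\le k$.

Then for every $\varepsilon>0$,
$$\int_\Omega\Pi^2\le\varepsilon\|w\|_{H^{k+1}}^2+C_\varepsilon\int_\Omega\big(w^{2k}|\nabla w|^2+w^2\big).$$

*Proof.* There is $r_0>0$ such that every $x\in\Omega$ is the vertex of a cone $K_r\subset\Omega$ of fixed aperture and radius $r$, for all $r\le r_0$. Let $\mathcal M\phi$ be the Hardy–Littlewood maximal function of $|\phi|$, extended by zero.

Let $T_x$ be the Taylor polynomial of degree $m-1$ at $x$ of a function $\phi\in C^m(\overline\Omega)$. Integrating the remainder along rays and then summing over dyadic annuli gives
$$\frac1{|K_r|}\int_{K_r}|\phi-T_x|\lesssim r^{m-1}\int_{K_r}\frac{|\nabla^m\phi(y)|}{|y-x|^{d-1}}\,dy\lesssim r^m\mathcal M(\nabla^m\phi)(x). \tag{6.5}$$

Fix $x$ and put
$$a=\mathcal M(\nabla^{k+1}w)(x),\qquad b=\mathcal M(w^k\nabla w)(x),\qquad o=\frac1{|K_r|}\int_{K_r}|w-w(x)| .$$
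By (6.5) with $m=k+1$ and the equivalence of norms on polynomials of degree at most $k$,
$$|\nabla^jw(x)|\lesssim r^{-j}o+r^{k+1-j}a,\qquad1\le j\le k. \tag{6.6}$$

The function $\Psi(s)=|s|^ks$ satisfies
$$(|s'|^k+|s-s'|^k)\,|s-s'|\lesssim|\Psi(s)-\Psi(s')|,$$
because $\Psi'\gtrsim\max(|s|,|s'|)^k$ on at least a quarter of the interval between $s$ and $s'$. Jensen's inequality and (6.5), with $m=1$ and $\phi=\Psi(w)$, therefore give
$$\big(|w(x)|^k+o^k\big)\,o\lesssim rb. \tag{6.7}$$

For $0<\eta\le1$, choose
$$\Lambda=\eta a+\eta^{-k(k+1)}\big(b+\mathcal Mw(x)\big),\qquad\mu=\max\{|w(x)|,\Lambda^{1/(k+2)},r_0^{-1}\},\qquad r=\eta/\mu .$$
We claim that $\mu^{k+1}o\lesssim\eta^k\Lambda$, with a constant independent of $\eta$. There are three cases.

- If $\mu=|w(x)|$, then (6.7) gives $\mu^{k+1}o\lesssim\eta b\le\eta^k\Lambda$.
- If $\mu^{k+2}=\Lambda$, then (6.7) gives $o^{k+1}\lesssim b/\mu\le\eta^{k(k+1)}\mu^{k+1}$. Thus $o\lesssim\eta^k\mu$, which is the claim.
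- If $\mu=r_0^{-1}$, then $\mu^{k+1}o\lesssim\mathcal Mw(x)\le\eta^k\Lambda$.

Inserting the claim into (6.6), we find
$$\mu^{k+1-j}|\nabla^jw(x)|\lesssim\eta^{k-j}\Lambda+\eta^{k+1-j}a\lesssim\Lambda,\qquad1\le j\le k .$$
Since $\Lambda\le\mu^{k+2}$ and $|w(x)|\le\mu$, it follows that $|\nabla^iw(x)|\lesssim\mu^{i+1}$ for $0\le i\le k$.

In $\Pi$, keep one factor of order $j\ge1$ and bound the rest by powers of $\mu$. This gives
$$|\Pi(x)|\lesssim\mu^{k+1-j}|\nabla^jw(x)|\lesssim\Lambda .$$
Square, integrate, use the $L^2$ boundedness of $\mathcal M$, and take $\eta$ small. ∎

### 6.3. The heat equation

**Lemma 6.2.** Let $w,f,N$ be smooth, with $w_t-\Delta w=f-\partial_1N$, $w(0)=g$ and $w|_\Sigma=h$. Then $E\lesssim\delta+\|N\|_{X^k}^2$.

*Proof.* Put $K^2=\delta+\|N\|_{X^k}^2$. Extend $h$ constantly along normals and multiply by a cutoff. The extension $H$ satisfies $\|H\|_{H^{k+1}(Q)}\lesssim K$. Then $z=w-H$ vanishes on $\Sigma$ and solves $z_t-\Delta z=F-\partial_1N$, where $F=f-H_t+\Delta H$ and
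$$\|F\|_{H^{k-1}(Q)}+\|z(0)\|_{H^k}\lesssim K .$$
Let a subscript $j$ denote $\partial_t^j$, and put $m=\lfloor k/2\rfloor$. We have
$$z_{j+1}=\Delta z_j+F_j-\partial_1N_j,\qquad z_j|_\Sigma=0. \tag{6.8}$$

For $j<m$, the function $F_j$ is bounded by $CK$ in $H^1(0,T;H^{k-2-2j})$, so $\|F_j(0)\|_{H^{k-2-2j}}\lesssim K$. By (6.2), also $\|N_j(0)\|_{H^{k-1-2j}}\lesssim K$. Induction in (6.8) gives $\|z_m(0)\|_{H^{k-2m}}\lesssim K$. Moreover $\|F_m\|_{L^2(Q)}\lesssim K$, since $m\le k-1$.

If $k=2m$, test (6.8) for $j=m$ with $z_m$ and integrate the flux term by parts. This gives $\|z_m\|_{L^2H^1}\lesssim K$. If $k=2m+1$, test it with $z_{m+1}$. This gives $\|z_{m+1}\|_{L^2(Q)}\lesssim K$.

For $2j\le k-1$, elliptic regularity in (6.8) yields
$$\|z_j\|_{L^2H^{k+1-2j}}\lesssim\|z_{j+1}\|_{L^2H^{k-1-2j}}+K .$$
Descending induction on $j$ proves $\|z\|_{X^{k+1}}\lesssim K$. ∎

### 6.4. Burgers' equation

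**Lemma 6.3.** For $N$ as in (6.1) and every $\varepsilon>0$,
$$\|N\|_{X^k}^2\le\varepsilon E+C_\varepsilon\Big(\delta+M_2+M_q+\int_Q|f|^{k+1}\Big), \tag{6.9}$$
$$\|N\|_{X^k}^2\le\varepsilon E+C_\varepsilon\Big(\delta+M_2+\int_Qw^{q+2}+\int_Q|f|^{(q+2)/3}\Big). \tag{6.10}$$

*Proof.* Expand $\partial_t^j\partial_x^\alpha N$ for $2j+|\alpha|\le k$, eliminating each time derivative of $w$ by (6.1). The result is a finite sum of nonempty monomials in spatial derivatives of $w$ and space-time derivatives of $f$. The coefficients are bounded in terms of $\|u\|_{C^k}$.

Give $\partial_x^\gamma w$ the weight $|\gamma|+1$, and give $\partial_t^l\partial_x^\gamma f$ the weight $2l+|\gamma|+3$. Weights add in products. A spatial derivative raises the weight of a monomial by at most one and preserves the number of factors. A time derivative raises the weight by at most two, and the number of factors by zero or one.

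Thus monomials coming from $uw$ have weight at most $k+1$. Those coming from $w^2$ have weight at most $k+2$ and between $2$ and $2+j$ factors. Two consequences follow.

- All derivatives of $w$ that occur have order at most $k$, and all derivatives of $f$ have order at most $k-1$.
- The monomial $w^{k+2}$ does not occur, because $2+j\le2+k/2<k+2$.

If positive numbers $e_l$ have sum $e\le\ell$, then
$$\prod_l|Z_l|^2\le\sum_l|Z_l|^{2e/e_l}\le\sum_l\big(|Z_l|^2+|Z_l|^{2\ell/e_l}\big). \tag{6.11}$$
When the $Z_l$ are the factors of one of our monomials, the integrals of $|Z_l|^2$ are controlled by (6.3) or by $\delta$. It remains to treat the higher powers.

To prove (6.10), use (6.11) with $\ell=k+2$. Take $e_l=i+1$ for a derivative of $w$ of order $i$, and $e_l=i+3$ for a derivative of $f$ of total order $i$. Now apply (6.4) to $w(t)$ with $(m,\sigma)=(k+1,1)$, and to $f$ on $Q$ with $(m,\sigma)=(k-1,3)$.

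To prove (6.9), first consider monomials of weight $k+2$ that contain no $f$. They differ from $w^{k+2}$, so Lemma 6.1, integrated in time, bounds their squares by $\varepsilon E+C_\varepsilon(M_q+M_2)$.

For every other monomial, take $e_l=i+1$ for derivatives of $w$ and $e_l=i+2$ for derivatives of $f$. Then $\sum e_l\le k+1$, so (6.11) applies with $\ell=k+1$. Use (6.4) for $w(t)$ with $(m,\sigma)=(k,1)$, and for $f$ with $(m,\sigma)=(k-1,2)$. The resulting bound is a constant times
$$\|w\|_{L^2H^k}^2+\int_Qw^q+\delta+\int_Q|f|^{k+1}.$$
Now (6.3) completes the proof. ∎

Next we estimate $M_r$. Multiplying (6.1) by $w^{r-1}$, with $r$ even, gives
$$\begin{aligned}\frac1r\frac d{dt}\int_\Omega w^r+(r-1)\int_\Omega w^{r-2}|\nabla w|^2={}&\int_\Omega fw^{r-1}-\frac{r-1}r\int_\Omega(\partial_1u)w^r\\&+\int_{\partial\Omega}\Big(h^{r-1}\partial_nw-n_1\frac{uh^r}r-n_1\frac{h^{r+1}}{r+1}\Big),\end{aligned}$$
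where $n$ is the outer normal. By Grönwall's inequality,
$$M_r\lesssim\int_\Omega g^r+\int_Q|f||w|^{r-1}+\int_\Sigma\big(h^r+|h|^{r+1}+|h|^{r-1}|\nabla w|\big). \tag{6.12}$$
Since $\|\nabla w\|_{L^2(\Sigma)}^2\lesssim E$, the case $r=2$ yields
$$M_2\le\varepsilon E+C_\varepsilon\Big(\delta+\int_\Sigma|h|^3\Big). \tag{6.13}$$

The same identity with $r=2$ applies to the difference of any smooth $v,\tilde v$ that agree on the lateral boundary. It gives
$$\|(v-\tilde v)(t)\|_2\le e^{t\|\partial_1\tilde v\|_\infty/2}\Big(\|(v-\tilde v)(0)\|_2+\int_0^t\|Pv-P\tilde v\|_2\Big). \tag{6.14}$$

**Proof of Theorem 4.1.** Put $D=\delta+\mathcal J_q$. The integrals of $|f|^{k+1}$, $|h|^3$ and $h^q$ are at most $D$, since each exponent lies between $2$ and the corresponding exponent in $\mathcal J_q$.

Apply the $W^{1,1}$ trace inequality to $|\nabla w|^{k+3/2}$, and then Young's inequality:
$$\begin{aligned}\int_\Sigma|\nabla w|^{(q+1)/2}&\lesssim\int_Q\big(|\nabla w|^{k+3/2}+|\nabla w|^{k+1/2}|\nabla^2w|\big)\\&\lesssim\int_Q\big(|\nabla w|^2+|\nabla w|^{k+2}+|\nabla^2w|^{(2k+4)/3}\big)\lesssim E+M_q .\end{aligned}$$
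The last step is Lemma 6.1 with $j=1,2$. When $k=1$, the term containing $\nabla^2w$ is bounded by $E$ directly.

Young's inequality now gives
$$\int_Q|f||w|^{q-1}+\int_\Sigma|h|^{q-1}|\nabla w|\le\varepsilon(E+M_q)+C_\varepsilon\mathcal J_q .$$
Insert this in (6.12) with $r=q$ and absorb $M_q$. Together with (6.13), we obtain, for every $\varepsilon'>0$,
$$M_2+M_q\le\varepsilon'E+C_{\varepsilon'}D .$$
Lemma 6.2 and (6.9), with $\varepsilon$ fixed and small, give $E\lesssim D+M_2+M_q$. Taking $\varepsilon'$ small proves $E\lesssim D$. ∎

**Proof of Theorem 4.2(1).** Let $d\le q$ and $\delta\le1$. The sets $\Omega$, $Q$, $\Sigma$ have dimensions $d$, $d+1$, $d$, so Sobolev embedding gives
$$\|g\|_{L^q(\Omega)}+\|f\|_{L^{(q+2)/3}(Q)}+\|h\|_{L^s(\Sigma)}\lesssim\delta^{1/2}\qquad\text{for each fixed }s<\infty .$$
Apply the embedding $L^\infty L^2\cap L^2H^1\subset L^{2(d+2)/d}(Q)$ [20, Ch. II, §3] to $w^{k+1}$. Since $d\le q$, it gives $\|w\|_{L^{q+2}(Q)}^q\lesssim M_q$.

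By Hölder's inequality, (6.12) becomes
$$M_q\lesssim\delta^{q/2}+\delta^{1/2}M_q^{(q-1)/q}+\delta^{(q-1)/2}E^{1/2}.$$
Absorbing the middle term and using $q\ge4$, we get $M_q\lesssim\delta(1+E^{1/2})$. Since $(q+2)/(2q)<1$,
$$\int_Qw^{q+2}\lesssim\delta\big(1+E^{(q+2)/(2q)}\big),\qquad\text{and hence}\qquad\int_Qw^{q+2}\le\varepsilon'E+C_{\varepsilon'}\delta .$$
Also $\int_Q|f|^{(q+2)/3}\lesssim\delta$, and (6.13) gives $M_2\le\varepsilon'E+C_{\varepsilon'}\delta$. Lemma 6.2 and (6.10) now yield $E\lesssim\delta$, on choosing first $\varepsilon$ and then $\varepsilon'$ small. ∎

For $p\ge q$ we have $\mathcal J_q\le\mathcal L^{(k)}+\mathcal J_p$. The "if" part of Theorem 4.2 is therefore proved.

**Proof of the estimates in Theorem 4.3.** The case $k=0$ is (6.14) with $\tilde v=u$. The case $k=1$ is Theorem 4.2(1), since $\mathcal S_1=\mathcal L^{(1)}$ when $h=0$.

The loss $\mathcal S_2$ omits $\nabla f$, so it needs a separate argument. Let $d\le6$ and $\mathcal S_2\le1$. Then $H^2\subset L^6$, $H^1\subset L^3$, and
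$$\sup_t\big(\|f(t)\|_2^2+\|w(t)\|_2^2\big)\lesssim\mathcal S_2 .$$
The function $z=w_t$ vanishes on $\Sigma$ and solves
$$z_t-\Delta z+\partial_1\big((u+w)z+u_tw\big)=f_t .$$
By (6.1), $\|z(0)\|_2^2\lesssim\mathcal S_2$. Test with $z$ and use $\|wz\|_2\lesssim\|w\|_{H^2}\|\nabla z\|_2$ to obtain
$$\frac d{dt}\|z\|_2^2+\|\nabla z\|_2^2\le C\|w\|_{H^2}\|\nabla z\|_2^2+C\big(\|z\|_2^2+\|w\|_2^2+\|f_t\|_2^2\big).$$
Elliptic regularity in (6.1) and interpolation give
$$\|w\|_{H^2}\lesssim\|z\|_2+\|f\|_2+\|w\|_2+\|w\|_{H^2}^2 .$$
Fix $c_0>0$ small. On any initial interval where $\|w\|_{H^2}\le c_0$, both nonlinear terms can be absorbed, and Grönwall's inequality gives $\|w(t)\|_{H^2}^2\le C\mathcal S_2$. If $\mathcal S_2$ is small enough, continuity extends this interval to $[0,T]$. ∎

### 6.5. Failure caused by the initial residual

We prove Theorem 4.2(2). Its cases $k=1,2$ also give the negative statements in Theorem 4.3. Assume $d>2k+2$ and $p<2k+2$.

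*Step 1: an inviscid profile.* Choose an even $\zeta\in C_c^\infty(-1,1)$ that equals $1$ near zero and is nonincreasing on $[0,1)$. Put $\phi(y)=-y_1\prod_i\zeta(y_i)$. Then $\partial_1\phi\ge-1$. For $0\le s<1$, the formula
$$U(s,y+s\phi(y)e_1)=\phi(y)$$
defines a smooth solution of $U_s+U\partial_1U=0$, supported in $(-1,1)^d$.

On a box of volume $c(1-s)$ we have $\partial_1U=-1/(1-s)$. By Poincaré's inequality in $y_1$,
$$\gamma(s):=\|\partial_1^kU(s)\|_2\gtrsim\|\partial_1U(s)\|_2\gtrsim(1-s)^{-1/2}.$$
Given $0<\kappa<1$, fix $s<1$ with $\gamma(s)\ge2\kappa^{-2}$.

*Step 2: many small copies.* For large $\lambda$, set
$$b=\log\lambda,\qquad n=\lfloor\kappa^2b^{-2}\lambda^{d-2k-2}\rfloor,\qquad S=b\lambda(n\lambda^{-d})^{1/2},\qquad t_*=\frac s{b\lambda^2}.$$
As $\lambda\to\infty$, we have $n\to\infty$, $n\lambda^{-d}\to0$ and $S\lambda^k\to\kappa$. We may therefore place $n$ disjoint cubes of side $2/\lambda$, with centres $x_i$, in a fixed ball compactly contained in $\Omega$. For $0\le t\le t_*$, define
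$$V(t,x)=b\lambda\sum_{i=1}^nU\big(b\lambda^2t,\lambda(x-x_i)\big),\qquad g=V(0).$$
With $C$ depending only on $\phi$, $k$ and $p$,
$$\|g\|_{H^k}\le C\kappa,\qquad\int_\Omega|g|^p\le C\kappa^2b^{p-2}\lambda^{p-2k-2}\longrightarrow0. \tag{6.15}$$

Let $v$ solve $Pv=0$ with initial value $u_0+g$ and boundary value $u_b$. These data agree with those of $u$ near $\{0\}\times\partial\Omega$, so they are compatible to all orders. The maximum principle and classical parabolic theory [20, Chs. IV–V] give a solution $v\in C^\infty(\overline Q)$. Its residuals satisfy $f=0$ and $h=0$.

*Step 3: growth of the error.* Put $\tilde v=u+V$ and $e=v-\tilde v$. The copies have disjoint supports, so $P\tilde v=-\Delta V+\partial_1(uV)$. On $[0,t_*]$, with $C_s$ independent of $\lambda$,
$$\|P\tilde v\|_2\le C_s\lambda^2S,\qquad\|\partial_1\tilde v\|_\infty\le C_sb\lambda^2 .$$
Hence (6.14) gives $\|e(t_*)\|_2\le C_sS/b$.

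The compactly supported function $\Theta=\partial_1^kV(t_*)$ satisfies
$$\|\Theta\|_2=S\lambda^k\gamma(s),\qquad\|\partial_1^k\Theta\|_2\le C_s\lambda^k\|\Theta\|_2 .$$
Pair $\partial_1^kw(t_*)=\Theta+\partial_1^ke(t_*)$ with $\Theta/\|\Theta\|_2$ and integrate by parts. For large $\lambda$ this gives
$$\|\partial_1^kw(t_*)\|_2\ge S\lambda^k\big(\gamma(s)-C_s/b\big)\ge\kappa^{-1}.$$
By (6.15), $\mathcal L^{(k)}+\mathcal J_p\le C\kappa^2$ for large $\lambda$. Let $\kappa\to0$ and apply Remark 3.1 with orders of approximation tending to infinity. ∎

### 6.6. Failure caused by the interior residual

We prove Theorem 4.4. The idea is to amplify a focusing wave slowly over many scales, which takes little forcing.

**Lemma 6.4.** Let $d\ge2$ and $\eta>0$. There are $\tau>0$ and a compactly supported $W\in C^\infty([0,\tau]\times\mathbb R^d)$, vanishing near $t=0$, such that $\partial_1W(\tau)\not\equiv0$ and
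$$\|PW\|_{L^2((0,\tau)\times\mathbb R^d)}^2\le\eta\,\|\partial_1W(\tau)\|_2^2 .$$

*Proof. Step 1: a self-similar wave on the line.* Let $0<\beta<1/8$, $\omega=\beta^{2/3}$ and $A=\beta^{-5/6}$. Constants in $\lesssim$ are independent of $\beta$.

Define an odd smooth function $\Phi$ by $\Phi(\xi)=-\xi$ for $0\le\xi\le1-\omega$ and $\Phi(\xi)=-\xi^{-\beta}$ for $\xi\ge1+\omega$. Between these intervals, interpolate the two expressions with a fixed smooth cutoff in $(\xi-1)/\omega$. They differ there by $O(\omega)$, so in this layer
$$|\xi+\Phi|\lesssim\omega,\qquad|\Phi'|\lesssim1,\qquad|\Phi''|\lesssim\omega^{-1}.$$
Put $G=\beta\Phi+(\xi+\Phi)\Phi'$. For $\xi\ge0$, it equals $-\beta\xi$ before the layer, is $O(\omega)$ in the layer, and equals $-\beta\xi^{-1-2\beta}$ after it. Hence
$$\|G\|_2^2\lesssim\beta^2+\omega^3\lesssim\beta^2,\qquad\|\Phi''\|_2^2\lesssim\omega^{-1}.$$

For $t<0$, define
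$$\ell(t)=\big(-(1+\beta)At\big)^{1/(1+\beta)},\qquad V(t,x)=A\ell^{-\beta}\Phi(x/\ell).$$
Since $\ell'=-A\ell^{-\beta}$,
$$V_t+VV_x=A^2\ell^{-1-2\beta}G(x/\ell).$$
Let $t_1$ be the time at which $\ell=1$. Changing variables from $t$ to $\ell$ gives
$$\int_{-\infty}^{t_1}\!\int_{\mathbb R}\big(|V_t+VV_x|^2+|V_{xx}|^2\big)=\frac{A^3\|G\|_2^2}{3\beta}+\frac{A\|\Phi''\|_2^2}{2+\beta}\lesssim\beta^{1/6}A^2. \tag{6.16}$$
Moreover, $V_x(t_1,x)=-A$ for $|x|\le1/2$.

*Step 2: compact support.* For $|x|\ge2\ell$ we have $V=-A\operatorname{sgn}(x)|x|^{-\beta}$. Thus $V$ is smooth on $\{t\le0\}\setminus\{(0,0)\}$. It is also homogeneous:
$$V(L^{1+\beta}t,Lx)=L^{-\beta}V(t,x).$$
Take $\zeta\in C_c^\infty(\mathbb R^2)$ equal to $1$ on a neighbourhood $\mathcal O$ of the origin. Replace $V$ by
$$\zeta(t/L^{1+\beta},x/L)\,V(t,x)=L^{-\beta}(\zeta V)(t/L^{1+\beta},x/L).$$
This changes nothing on the dilate of $\mathcal O$. On its complement, the two terms in (6.16) contribute $O_\beta(L^{-3\beta})$ and $O_\beta(L^{-2-\beta})$, by scaling.

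Take $L$ large and translate time. We obtain a smooth compactly supported $V$ on $[0,\tau]\times\mathbb R$ that vanishes near $t=0$, satisfies the upper bound in (6.16), and has $\|V_x(\tau)\|_2^2\ge A^2$.

*Step 3: transverse variables.* Write $x=(x_1,x')$. Let $\chi=\chi_0(x'/R)$, where $\chi_0\in C_c^\infty(\mathbb R^{d-1})$ takes values in $[0,1]$ and equals $1$ on the unit ball. Set $W(t,x)=\chi V(\chi t,x_1)$. Then
$$PW=\chi^2(V_t+VV_x)(\chi t,x_1)-\chi V_{xx}(\chi t,x_1)-\Delta_{x'}W .$$
Substituting $\chi t$ for $t$ where $\chi>0$, we obtain
$$\|PW\|_2^2\le C\beta^{1/6}A^2R^{d-1}+C_VR^{d-5},\qquad\|\partial_1W(\tau)\|_2^2\ge cA^2R^{d-1},$$
with $c,C$ independent of $\beta$. Choose first $\beta$ small and then $R$ large. ∎

**Proof of Theorem 4.4.** Fix $\eta>0$ and take $W$ from Lemma 6.4. Since $d\ge5$, there are integers $n=n(\lambda)$ with
$$n\lambda^{4-d}\|\partial_1W(\tau)\|_2^2\longrightarrow\eta^{-1/2}\qquad(\lambda\to\infty).$$
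Then $n\lambda^{-d}\to0$. For large $\lambda$ we can therefore choose points $x_i$ so that the summands in
$$w(t,x)=\lambda\sum_{i=1}^nW\big(\tau+\lambda^2(t-T),\lambda(x-x_i)\big)$$
have disjoint spatial supports inside $\Omega$. Extend $w$ by zero for $t<T-\tau\lambda^{-2}$. The function $v=u+w$ is smooth and has $g=0$ and $h=0$.

Its interior residual is $f=Pw+\partial_1(uw)$, so
$$\|f\|_{L^2(Q)}^2\le n\lambda^{4-d}\big(2\|PW\|_2^2+C_W\lambda^{-2}\big)\le3\eta^{1/2}$$
for large $\lambda$. On the other hand,
$$\|\partial_1w(T)\|_2^2=n\lambda^{4-d}\|\partial_1W(\tau)\|_2^2\ge\tfrac12\eta^{-1/2}.$$
Let $\eta\to0$ and apply Remark 3.1. ∎
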